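# Optimal Rates for Distributed Gaussian Estimation with M-ary Quantized Data in the Presence of Byzantine Flipping Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a bounded Gaussian mean by $N$ sensors is studied when each sensor is independently Byzantine with probability $\alpha$. A Byzantine sensor passes its message through a flipping rule. The rule may be tailored to the encoder but cannot depend on the parameter. The fusion center (FC) knows the rule and reports a short list of estimates. With $L=\lfloor 1/(1-\alpha)\rfloor$, we show that every choice of local encoders needs a list of at least $L$ estimates. With any fixed list size, the worst-case mean-squared error is at least of order $N^{-1/L}$. Every threshold quantizer with exactly $L+1$ levels attains both limits.

We also show that sending more information can make the network less secure. With unquantized data and a long enough fixed list, the error is of exact order $N^{-1/k}$, where $k/L\to2$ as $\alpha\to1$. The main step is to prove that a flipping rule can cancel the first $r$ derivatives of the Gaussian family when the honest fraction is $(2-o(1))/r$, and that the constant $2$ is best possible.

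## I. Introduction

In a distributed inference network, sensors compress their observations and send the resulting messages to a fusion center (FC). A Byzantine sensor falsifies its message. The usual measure of security is the blinding fraction $\alpha_{blind}$, the least fraction of Byzantine sensors that can make the received data independent of the phenomenon of interest. This paper asks how accurate a network can be when it is not blind.

Marano *et al.* [1] studied detection against Byzantine sensors that know the true hypothesis. Rawat *et al.* [2] and Kailkhura *et al.* [3] considered sensors that only flip their own binary decisions. Nadendla, Han and Varshney [4] extended the flipping model to $M$-ary messages and obtained $\alpha_{blind}=(M-1)/M$ for an attacker who does not know the quantization thresholds. Below this fraction, they optimized the attack over highly symmetric flipping matrices, under which the Fisher information stays positive. They proposed finer quantization as a defense, with unquantized transmission as its ideal limit, and left general row-stochastic attacks open.

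Other work changes the model. Zhang *et al.* [5] estimated the attack jointly with the parameter, using repeated samples at each sensor. Abdalla and Chen [6] gave near-optimal one-bit mean estimators when a small fraction of the data is corrupted arbitrarily. For a corrupted majority, Charikar *et al.* [7] let the estimator return a list, and we adopt this criterion. The adversaries in [6], [7] may use the true parameter, and the error guarantees do not vanish as $N$ grows.

The closest techniques come from information-theoretic privacy. Nageswaran and Narayan [8], [9] studied finite channels that must report the true symbol with a prescribed probability, which is the constraint faced by a flipping attacker. They used channels that are uniform on blocks of symbols. Rassouli and Gündüz [10] built perfectly private channels from the vertices of a polytope, and showed that nontrivial perfect privacy is impossible for a correlated Gaussian pair. Lemma 1 below combines these two constructions. It is also classical that vanishing derivatives of a likelihood slow down estimation; see Rotnitzky *et al.* [11]. To our knowledge, the optimal estimation rate under flipping attacks by a Byzantine majority has not been determined.

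We determine this rate for the Gaussian example of [4], assuming that the FC knows the flipping rule. Let $L=\lfloor1/(1-\alpha)\rfloor$. There are three contributions.

1. No choice of local encoders achieves a worst-case mean-squared error of smaller order than $N^{-1/L}$ with a fixed list size, and lists shorter than $L$ are inconsistent. The attacker here knows the encoders. For a fixed threshold quantizer, $o(N)$ overheard symbols can replace this knowledge in the rate bound.
2. Every threshold quantizer with $L+1$ levels attains both limits. This is the smallest alphabet that escapes the blinding attack of [4].
3. Unquantized data give the rate $N^{-1/k}$ for long enough fixed lists, with $k=2L-O(\sqrt{L\log L})$ as $\alpha\to1$. A lower bound of the same form holds for all sufficiently fine quantizers. For $\alpha$ near one, removing the quantizer therefore nearly squares the number of sensors needed for a small target error.

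Section II describes the model. Sections III, IV and V present these three results in order, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

Sensor $i\in\{1,\dots,N\}$ observes
$$x_i=\theta+n_i,\qquad \theta\in\Theta=[-1,1],$$
where the $n_i$ are independent standard Gaussian variables, with density $\varphi$ and distribution function $\Phi$. It forms a message $u_i$ through an *encoder* $E_i$, which is a Markov kernel from $\mathbb R$ to a standard Borel alphabet. The encoders may differ, and may depend on $N$ and $\alpha$. An *$M$-level threshold quantizer* sets $u_i=m$ when $\lambda_{m-1}<x_i\le\lambda_m$, where $-\infty=\lambda_0<\lambda_1<\dots<\lambda_M=\infty$. *Unquantized data* means $u_i=x_i$.

Each sensor is Byzantine independently with probability $\alpha\in(0,1)$. An honest sensor sends $v_i=u_i$. A Byzantine sensor draws $v_i$ from $\mathbb P_i(u_i,\cdot)$, where the *attack* $\mathbb P_i$ is a Markov kernel on the message alphabet. The channel from $u_i$ to $v_i$ is thus
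$$W_i=\beta I+\alpha\mathbb P_i,\qquad \beta=1-\alpha,$$
and $L=\lfloor1/\beta\rfloor$. As in [4], the attack acts on $u_i$ alone, without access to $x_i$ or $\theta$. Except in Proposition 1, it is chosen with knowledge of $N$, $\alpha$ and the encoders.

The FC knows $\alpha$, the encoders and the attacks, but not which sensors are Byzantine. This is the knowledge implicit in the Fisher information criterion of [4]. Our lower bounds also hold for an FC that knows less. The FC reports $\ell$ estimates, and we define
$$\mathcal R_N^\ell(E,\mathbb P)=\inf_{\hat\theta_1,\dots,\hat\theta_\ell}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\min_{j\le\ell}(\hat\theta_j-\theta)^2,\qquad \mathcal R_N^\ell(E)=\sup_{\mathbb P}\mathcal R_N^\ell(E,\mathbb P).$$
For $\ell=1$, this is the ordinary minimax mean-squared error.

We identify densities with measures and write $\nu W$ for the image of a signed measure $\nu$ under a kernel $W$. The total variation norm is $\|\nu\|_1$. For a probability measure $\mu$, let $\|\nu\|_\mu$ be the $L^2(\mu)$ norm of $d\nu/d\mu$. By Jensen's inequality, every Markov kernel $W$ satisfies
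$$\|\nu W\|_1\le\|\nu W\|_{\mu W}\le\|\nu\|_\mu. \tag{1}$$

Let $f_j=(-1)^j\varphi^{(j)}=\mathrm{He}_j\,\varphi$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Then $\int f_j=0$ for $j\ge1$, and
$$\varphi(x-s)=\sum_{j\ge0}\frac{s^j}{j!}f_j(x),\qquad\|f_j\|_\varphi^2=j!, \tag{2}$$
where the series is orthogonal in $\|\cdot\|_\varphi$. Dropping the sensor index, we write $q_\theta$ for the law of $u$. Its $j$th derivative at $\theta=t$ is $q_t^{(j)}=f_j(\cdot-t)E$.

## III. Byzantine Attacks on Arbitrary Encoders

To blind the FC, the attacker must cancel every derivative of $q_\theta$. An attacker with fewer sensors can still cancel the first few. We first find how many can always be cancelled.

**Lemma 1.** *Let $\mu$ be a probability measure on the message alphabet. Let $\nu_1,\dots,\nu_r$ have total mass zero and $\|\nu_j\|_\mu<\infty$, where $r\le L-1$. For every $\eta>0$, some attack satisfies $\|\nu_jW\|_{\mu W}\le\eta$ for all $j$. On a finite alphabet, some attack satisfies $\nu_jW=0$ for all $j$.*

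*Proof.* Suppose first that the alphabet is finite. Symbols with $\mu(u)=0$ can be left unchanged, so assume there are none. The probability vectors $\rho$ with
$$\sum_u\rho(u)\frac{\nu_j(u)}{\mu(u)}=0,\qquad 1\le j\le r,$$
form a polytope that contains $\mu$. It is defined by nonnegativity and $r+1$ equations, so each vertex has at most $r+1$ nonzero entries. Write $\mu=\sum_aw_a\rho_a$ as a convex combination of vertices, and let $\pi_a$ be uniform on the support of $\rho_a$. Set
$$W(u,\cdot)=\sum_a\frac{w_a\rho_a(u)}{\mu(u)}\,\pi_a .$$
This matrix is row-stochastic, and $\nu_jW=0$. Also $W(u,u)\ge1/(r+1)\ge\beta$, so $\mathbb P=(W-\beta I)/\alpha$ is an attack.

In general, take a finite partition into cells of positive $\mu$-mass. Let $Q$ map a point to its cell, and let $\Lambda$ map a cell to $\mu$ conditioned on that cell. The $\mu$-density of $\nu_jQ\Lambda$ is the conditional expectation of $d\nu_j/d\mu$. We can therefore choose the partition so that $\|\nu_j-\nu_jQ\Lambda\|_\mu\le\eta$ for all $j$.

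Let $\mathbb P'$ be the finite attack for $\mu Q$ and the $\nu_jQ$, and put $\mathbb P=Q\mathbb P'\Lambda$. Then $\nu_jW=\beta(\nu_j-\nu_jQ\Lambda)$. Since $\mu W\ge\beta\mu$, the claim follows. ∎

Next, we turn cancellation into a bound on the error.

**Lemma 2.** *Let $k\ge1$ and $|t|\le1/2$. Suppose that, at every sensor,*
$$\|q_t^{(j)}W\|_{q_tW}\le N^{-(k-1)/(2k)},\qquad1\le j<k.$$
*Then $\mathcal R_N^\ell(E,\mathbb P)\ge2^{-13}\ell^{-2}N^{-1/k}$ for every $\ell$.*

*Proof.* Put $\delta=N^{-1/(2k)}/8$. For $|s|\le\delta$, (1) and (2) give
$$\|q_{t+s}W-q_tW\|_{q_tW}\le2|s|N^{-(k-1)/(2k)}+\Big(\sum_{j\ge k}\frac{s^{2j}}{j!}\Big)^{1/2}\le\frac1{2\sqrt N}.$$
Hence the likelihood ratio of $(v_1,\dots,v_N)$ between $t+s$ and $t$ has second moment at most $(1+1/(4N))^N<2$ under $t$.

Let $A_s$ be the event that some estimate is within $\delta/(8\ell)$ of $t+s$. For any list, this happens for at most one eighth of the values $s\in[-\delta,\delta]$. Thus some $s$ has $\Pr_t(A_s)\le1/8$. By the Cauchy–Schwarz inequality, $\Pr_{t+s}(A_s)\le1/2$. The mean-squared error at $t+s$ is then at least $\frac12(\delta/(8\ell))^2$. ∎

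Together, the lemmas give a limit that no design can pass.

**Theorem 1.** *For all encoders and all $N,\ell\ge1$,*
$$\mathcal R_N^\ell(E)\ge2^{-13}\ell^{-2}N^{-1/L}. \tag{3}$$
*If $\ell<L$, then $\mathcal R_N^\ell(E)\ge L^{-3}$.*

*Proof.* For (3), apply Lemma 1 at each sensor with $\mu=q_0$ and $\nu_j=q_0^{(j)}$ for $1\le j<L$. Then apply Lemma 2 with $k=L$.

For the second claim, take equally spaced points $-1=\theta_1<\dots<\theta_L=1$. Apply Lemma 1 with $\mu$ the average of the $q_{\theta_j}$, with $\nu_j=q_{\theta_j}-q_{\theta_L}$, and with $\eta=\epsilon/N$. The law of the received data under each $\theta_j$ is then within $\epsilon$ of its law under $\theta_L$ in total variation.

The open intervals of radius $1/(L-1)$ about the $\theta_j$ are disjoint, so the list always misses one of them. For some $j$, the $j$th interval is missed with probability at least $1/L$ under $\theta_L$, and hence at least $1/L-\epsilon$ under $\theta_j$. The mean-squared error at $\theta_j$ is at least $(1/L-\epsilon)/(L-1)^2$. Let $\epsilon\to0$. ∎

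The bound (3) is a worst-case statement: the attack damages a neighborhood of a point chosen by the attacker. For $\alpha\ge1/2$ and any finite alphabet, it makes the Fisher information zero at that point.

### Attackers Without Knowledge of the Thresholds

The attacker in [4] does not know the thresholds. A small amount of past traffic removes this protection.

**Proposition 1.** *Let all sensors use one fixed threshold quantizer. Suppose the attacker knows $\alpha$, the noise law and the ordered alphabet, but not the thresholds. It has overheard $n$ independent honest symbols, generated earlier at an unknown parameter value $t\in[-1/2,1/2]$. There is a constant $C$, depending only on $\alpha$ and the thresholds, with the following property. If $n\ge CN^{1-1/L}$, the attacker can compute a matrix $\mathbb P$ that, with probability at least $1/2$, satisfies*
$$\mathcal R_N^\ell(E,\mathbb P)\ge2^{-13}\ell^{-2}N^{-1/L}\quad\text{for all }\ell.$$

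*Proof.* The entries $q_t^{(j)}(m)=\int_{\lambda_{m-1}-t}^{\lambda_m-t}f_j$ are Lipschitz functions of the finite shifted thresholds $\lambda_m-t$. Estimate $\lambda_m-t$ by applying $\Phi^{-1}$ to the fraction of overheard symbols that are at most $m$. For large $n$, Chebyshev's inequality shows that, with probability at least $1/2$, all these estimates have error at most $C_1/\sqrt n$.

Let $\hat\nu_j$ be the resulting estimate of $q_t^{(j)}$. It has total mass zero. Lemma 1, with $\mu$ uniform, gives an attack with $\hat\nu_jW=0$ for $1\le j<L$. The entries of $q_t$ are bounded below uniformly in $t$, so (1) gives
$$\|q_t^{(j)}W\|_{q_tW}\le\|q_t^{(j)}-\hat\nu_j\|_{q_t}\le C_2/\sqrt n .$$
Lemma 2 with $k=L$ completes the proof. ∎

## IV. Distributed Estimation with Coarse Quantization

We now take the network's point of view. An alphabet with $M\le L$ symbols has $\alpha\ge(M-1)/M$ and can be blinded [4]. One more symbol suffices to match Theorem 1.

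**Theorem 2.** *Let all sensors use a fixed threshold quantizer with $M\ge L+1$ levels. Then*
$$\mathcal R_N^{M-1}(E)\le CN^{-1/(M-1)},$$
*where $C$ depends only on $\alpha$ and the thresholds. Consequently, for fixed $\alpha$ and fixed $\ell\ge L$,*
$$\inf_E\mathcal R_N^\ell(E)\asymp N^{-1/L},$$
*and every $(L+1)$-level threshold quantizer attains this order.*

*Proof.* See Appendix A. ∎

Table I lists the first steps of the resulting staircase.

**Table I.** Optimal designs as $\alpha$ increases.

| $\alpha$ | Least list size | Levels of an optimal quantizer | Optimal mean-squared error |
|---|---|---|---|
| $(0,1/2)$ | 1 | 2 | $N^{-1}$ |
| $[1/2,2/3)$ | 2 | 3 | $N^{-1/2}$ |
| $[2/3,3/4)$ | 3 | 4 | $N^{-1/3}$ |
| $[3/4,4/5)$ | 4 | 5 | $N^{-1/4}$ |

Neither the exponent nor the list size changes for a vector parameter.

**Corollary 1.** *Let $\theta$ lie in the unit ball of $\mathbb R^d$, with noise $\mathcal N(0,I_d)$ and squared Euclidean loss. Then Theorem 1 still holds. Moreover, there are encoders with $L+1$ symbols, not necessarily identical, for which $\mathcal R_N^L(E)\le C(\alpha,d)N^{-1/L}$.*

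*Proof.* See Appendix A. ∎

## V. Distributed Estimation with Unquantized Data

Lemma 1 cancels $r$ derivatives when $\beta\le1/(r+1)$, and Theorem 2 shows that this cannot be improved for all encoders at once. Unquantized data give the attacker more freedom. There are also no thresholds to know in this case.

Call a nonnegative kernel $B$ on an alphabet $\mathcal U$ a *reversal* of $\nu_1,\dots,\nu_r$ if $\nu_jB=-\nu_j$ for all $j$. The *cost* of a nonnegative kernel is $\sup_uB(u,\mathcal U)$. An attack with $\nu_jW=0$ gives the reversal $(\alpha/\beta)\mathbb P$, of cost $\alpha/\beta$. The next lemma gives the converse, and repairs approximate reversals.

**Lemma 3.** *Let $\nu_1,\dots,\nu_r$ be finite signed measures of total mass zero.*

*(a) If they have a reversal of cost at most $\alpha/\beta$, then some attack satisfies $\nu_jW=0$ for all $j$.*

*(b) Suppose a nonnegative kernel $B$ of cost $s$ satisfies*
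$$\nu_j+\nu_jB=\sum_m\Big(\int d_m\,d\nu_j\Big)e_m\quad\text{for all }j,$$
*where the sum is finite, $|d_m|\le D$, and the $e_m$ are finite signed measures. Then there is a reversal of cost at most $s+2D\sum_m\|e_m\|_1$.*

*Proof.* (a) Let $B$ be the reversal and put $b(u)=B(u,\mathcal U)$. Taking total masses in $\nu_jB=-\nu_j$ gives $\int b\,d\nu_j=0$. For any probability measure $\pi$, the Markov kernel
$$\mathbb P(u,\cdot)=\frac\beta\alpha B(u,\cdot)+\Big(1-\frac\beta\alpha b(u)\Big)\pi$$
therefore satisfies $\nu_j\mathbb P=-(\beta/\alpha)\nu_j$.

(b) Add the nonnegative kernel $\sum_m\big(D|e_m|-d_m(u)e_m\big)$ to $B$. ∎

The attacker thus faces the following problem.

**Problem 1.** *Find $s_r$, the infimum of the costs of reversals of $f_1,\dots,f_r$ on $\mathbb R$.*

The sequence $s_r$ is nondecreasing, and we set $s_0=0$. Theorem 3 solves Problem 1 to first order.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $r\ge2$,*
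$$\lfloor r/2\rfloor\le s_r\le r/2+C\sqrt{r\log r}.$$
*Hence the critical honest fraction for cancelling $f_1,\dots,f_r$ is $1/(1+s_r)=(2+o(1))/r$.*

*Proof.* See Appendix B. ∎

To state the consequence for estimation, define
$$k=\min\{r:s_r>\alpha/\beta\},\qquad k'=\min\{r:s_r\ge\alpha/\beta\}.$$
These integers agree for all but countably many $\alpha$. Call a threshold quantizer *$\epsilon$-fine* if $\lambda_1\le-1/\epsilon$, $\lambda_{M-1}\ge1/\epsilon$, and consecutive finite thresholds are at most $\epsilon$ apart.

**Theorem 4.** *Fix $\alpha\in(0,1)$.*

*(a) With unquantized data, $\mathcal R_N^\ell(E)\ge2^{-13}\ell^{-2}N^{-1/k}$ for all $N$ and $\ell$. There are constants $\ell_0(\alpha)$ and $C(\alpha)$ such that $\mathcal R_N^\ell(E)\le C(\alpha)N^{-1/k}$ for all $N$ and all $\ell\ge\ell_0(\alpha)$.*

*(b) There is $\epsilon(\alpha)>0$ such that, if every sensor uses an $\epsilon(\alpha)$-fine quantizer, then $\mathcal R_N^\ell(E)\ge2^{-13}\ell^{-2}N^{-1/k'}$ for all $N$ and $\ell$.*

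*(c) For an absolute constant $C$,*
$$2L-C\sqrt{L\log(2L)}\le k'\le k\le2L .$$

*Proof.* See Appendix C. ∎

There is no conflict with the data-processing inequality. The FC can quantize raw messages only after they have been falsified. A quantizer at the sensor acts before the attack and limits what the attacker can use.

### Illustrative Example

The loss is already visible for $L=2$. Let $1/2\le\alpha<2/3$, so that every three-level quantizer achieves $N^{-1/2}$.

Consider the two-bit quantizer with thresholds $-a,0,a$, where $a=\sqrt{2\ln2}$. Since $\varphi(a)=\varphi(0)/2$,
$$q_0^{(1)}=\varphi(a)(-1,-1,1,1),\qquad q_0^{(2)}=a\varphi(a)(1,-1,-1,1).$$
The permutation $1\leftrightarrow3$, $2\leftrightarrow4$ reverses both vectors at cost $1\le\alpha/\beta$. By Lemmas 2 and 3 and Theorem 2, the error is of exact order $N^{-1/3}$ for fixed $\ell\ge3$. Deleting any one threshold improves it to $N^{-1/2}$.

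For unquantized data, put $g_\pm=f_1\pm f_2/a$. Their integrals over the same four cells are $\varphi(0)(0,-1,0,1)$ for $g_+$ and $\varphi(0)(-1,0,1,0)$ for $g_-$. For $x$ in cells $1,2,3,4$ respectively, let $\varphi(0)B(x,\cdot)$ have density
$$\max(g_-,0),\quad\max(g_+,0),\quad\max(-g_-,0),\quad\max(-g_+,0).$$
Then $g_\pm B=-g_\pm$, so $B$ reverses $f_1$ and $f_2$. The four densities have equal mass, since $\int g_\pm=0$ and $g_-(x)=-g_+(-x)$. If $x_-<x_+$ are the roots of $x^2+ax-1$, the cost is
$$\Big[(1+x/a)e^{-x^2/2}\Big]_{x_-}^{x_+}<1.37 .$$
For $0.58\le\alpha<2/3$, unquantized data therefore have error at least of order $N^{-1/3}$ with any fixed list size, and lose to every three-level quantizer.

## VI. Concluding Remarks

For a bounded Gaussian mean under flipping attacks known to the FC, we found the least list size $L$ and the optimal worst-case rate $N^{-1/L}$ over all local encoders. The coarsest quantizer that cannot be blinded attains both. Finer quantization raises the blinding fraction, but it cannot improve this rate. In the unquantized limit, it loses asymptotically half of the exponent as $\alpha\to1$. The second-order term of $s_r$ and the least list size for unquantized data remain open.

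## Appendix A: Proofs for Theorem 2 and Corollary 1

We use the following inversion step here and in Appendix C. Suppose a statistic $\hat F$ has mean $F(\theta)$ and variance at most $1/(4N)$. Suppose also that $F$ is continuous and monotone on a closed interval $J$, and that for some $p\ge1$,
$$|F(\theta)-F(\theta')|\ge c|\theta-\theta'|^p,\qquad\theta,\theta'\in J. \tag{4}$$
Let $\hat\theta_J$ minimize $|F(\cdot)-\hat F|$ on $J$. Then $F(\hat\theta_J)$ is the projection of $\hat F$ onto the interval $F(J)$. For $\theta\in J$, it follows that $|F(\hat\theta_J)-F(\theta)|\le|\hat F-F(\theta)|$. By Jensen's inequality,
$$\mathbb E_\theta(\hat\theta_J-\theta)^2\le(4c^2N)^{-1/p},\qquad\theta\in J. \tag{5}$$

*Proof of Theorem 2.* Put $p=M-1$, and let $W$ be the average of the matrices $W_i$. It is row-stochastic with diagonal entries at least $\beta$. Hence
$$\sum_{m=2}^M\big(W(m,m)-W(1,m)\big)=\operatorname{tr}W-1\ge M\beta-1=:\gamma>0 .$$
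Fix $m$ with $W(m,m)-W(1,m)\ge\gamma/p$. Let $\hat F$ be the fraction of received symbols equal to $m$. Its variance is at most $1/(4N)$, and its mean is
$$F(\theta)=W(1,m)+\sum_{j=1}^pb_j\Phi(\theta-\lambda_j),\qquad b_j=W(j+1,m)-W(j,m).$$
Here $\|b\|_1\ge\gamma/p$. We have $F'=\varphi G$, where
$$G(\theta)=\sum_{j=1}^pb_je^{-\lambda_j^2/2}e^{\lambda_j\theta}.$$
A nonzero combination of $p$ distinct real exponentials has at most $p-1$ real zeros, by Rolle's theorem and induction. Thus $\Theta$ splits into at most $p$ closed intervals on which $F$ is monotone.

It remains to prove (4) on these intervals, uniformly in the attack. The positive constants below depend only on the thresholds. The Vandermonde matrix $(\lambda_j^i)_{0\le i<p,\,1\le j\le p}$ is invertible, so for all $t\in\Theta$,
$$\max_{0\le i<p}|G^{(i)}(t)|\ge c_1\|b\|_1,\qquad|G^{(p)}(t)|\le C_1\|b\|_1 .$$
Let $[t,t+h]\subset\Theta$ with $h\le1$, and expand $G$ about $t$ to degree $p-1$. Rescaling to $[0,1]$ and using the equivalence of norms on polynomials of this degree, we get
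$$\int_t^{t+h}|G|\ge(c_2h^p-C_1h^{p+1})\|b\|_1 .$$
This is at least $\frac12c_2h^p\|b\|_1$ when $h\le h_0$, for some $h_0>0$. A longer interval contains one of length $h_0$ and has $h\le2$. Therefore $\int_t^{t+h}|G|\ge c_3h^p\|b\|_1$ for every subinterval of $\Theta$.

Since $\varphi\ge\varphi(1)$ on $\Theta$, (4) holds on each monotone piece with $c=\varphi(1)c_3\gamma/p$. The FC reports $\hat\theta_J$ for each piece $J$, and (5) proves the upper bound. The last assertion follows from Theorem 1 and the choice $M=L+1$. ∎

*Proof of Corollary 1.* For the lower bounds, restrict $\theta$ to the first coordinate axis. The other noise coordinates can then be treated as randomness of the encoder, and projecting the estimates onto the axis does not increase their error.

For the upper bound, choose $S=(d-1)\binom{L+1}2+1$ unit vectors $a_1,\dots,a_S$, any $d$ of which are linearly independent. By compactness, there is $\kappa>0$ such that each $z\ne0$ has $|\langle a_s,z\rangle|<\kappa|z|$ for at most $d-1$ indices $s$.

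We may assume $N\ge S$. Split the sensors into $S$ groups of at least $\lfloor N/S\rfloor$ sensors. Group $s$ applies a fixed $(L+1)$-level quantizer to $\langle a_s,x_i\rangle$. Theorem 2 gives a list $\mathcal L_s$ of at most $L$ estimates of $\langle a_s,\theta\rangle$. The function
$$\Delta(z)=\max_s\operatorname{dist}(\langle a_s,z\rangle,\mathcal L_s)$$
is $1$-Lipschitz and satisfies $\mathbb E_\theta\Delta(\theta)^2\le CN^{-1/L}$.

Take a finite $\delta$-net of the ball, with $\delta=N^{-1/(2L)}$. Scan its points in increasing order of $\Delta$. Keep a point $z$ if its distance from every point already kept exceeds $2\Delta(z)/\kappa$.

Suppose that $L+1$ points are kept. By the choice of $S$, one index $s$ satisfies
$$|\langle a_s,z-z'\rangle|\ge\kappa|z-z'|>2\max\{\Delta(z),\Delta(z')\}$$
for all pairs $z\ne z'$ among them. But two of their projections share a nearest element of $\mathcal L_s$, which contradicts this inequality. So at most $L$ points are kept.

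The net point nearest to $\theta$ has $\Delta\le\Delta(\theta)+\delta$. Hence some kept point is within $\delta+2(\Delta(\theta)+\delta)/\kappa$ of $\theta$, which proves the bound. ∎

## Appendix B: Proof for Theorem 3

### A. Lower Bound

We use the extremal polynomials of the Christoffel function; see [12]. Let $n=\lfloor r/2\rfloor$ and
$$K(x,y)=\sum_{j=0}^n\frac{\mathrm{He}_j(x)\mathrm{He}_j(y)}{j!},\qquad\rho_y(x)=\frac{K(x,y)^2}{K(y,y)}\varphi(x).$$
By orthogonality, $\rho_y$ is a probability density. It is $\varphi$ times a polynomial of degree at most $r$, so $\rho_y-\varphi$ lies in the span of $f_1,\dots,f_r$.

If $B$ is a reversal of cost $s$, then
$$\rho_y\le\rho_y+\rho_yB=\varphi+\varphi B\quad\text{for every }y .$$
The measure on the right has mass at most $1+s$. The density of its absolutely continuous part is, almost everywhere, at least $\sup_{y\in\mathbb Q}\rho_y(x)$. By continuity in $y$, this supremum is at least $\rho_x(x)=K(x,x)\varphi(x)$. Integrating gives $1+s\ge n+1$.

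### B. Upper Bound

The functions $f_1,\dots,f_r$ are concentrated in a disc of radius $\sqrt{2r}$ in the time–frequency plane. Near each point, we use Poisson summation on a grid whose frequency just clears this disc. This gives an approximate reversal, which Lemma 3 then repairs. Throughout, $C$ denotes absolute constants.

*Step 1: Time–frequency concentration.* Let $g(t)=e^{-t^2/2}$ and
$$S_f(y,\omega)=\int f(y+t)g(t)e^{-i\omega t}\,dt .$$
Define $H_m$ by $\sum_mH_m(x)w^m/m!=e^{2xw-w^2}$, and let $\psi_m=(2^mm!\sqrt\pi)^{-1/2}H_m\,g$. These Hermite functions are orthonormal in $L^2(\mathbb R)$, and $|\psi_m|\le1$ by Cramér's inequality [13, 22.14.17]. The space $\mathcal H=\operatorname{span}(\psi_0,\dots,\psi_r)$ contains $f_1,\dots,f_r$.

A Gaussian integral gives
$$\sum_m\frac{w^m}{m!}S_{H_mg}(y,\omega)=\sqrt\pi\,\exp\Big(w(y-i\omega)-\frac{y^2+\omega^2}4+\frac{iy\omega}2\Big).$$
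Comparing coefficients yields the standard Bargmann transform identity [14, Sec. 3.4]
$$|S_{\psi_m}(y,\omega)|^2=\sqrt\pi\,e^{-\xi}\frac{\xi^m}{m!},\qquad\xi=\frac{y^2+\omega^2}2 .$$
Suppose $m\le r\le\xi$. From $r^m/m!\le e^r$ and $\log(\xi/r)\le2(\sqrt{\xi/r}-1)$, we obtain
$$e^{-\xi}\frac{\xi^m}{m!}\le e^{r-\xi}(\xi/r)^r\le e^{-(\sqrt\xi-\sqrt r)^2}.$$
Set $R=\lceil\sqrt{2r}+4\sqrt{\log r}\,\rceil$. It follows that, for $m\le r$ and $z=\sqrt{y^2+\omega^2}\ge R$,
$$|S_{\psi_m}(y,\omega)|\le2e^{-(z-\sqrt{2r})^2/4}\le2r^{-4}e^{-(z-R)^2/4}. \tag{6}$$

*Step 2: An approximate identity.* For integers $-R\le n<R$, put
$$I_n=[n,n+1),\qquad\tau_n=1+\max_{n\le y\le n+1}\sqrt{R^2-y^2},\qquad h_n=\frac{2\pi}{\tau_n}.$$
For $f\in\mathcal H$ and $y\in I_n$, define
$$e_f(y)=f(y)+\sum_{j\ne0}g(jh_n)f(y+jh_n)-\frac1{h_n}\int f(x)g(x-y)\,dx . \tag{7}$$
For $y\notin[-R,R)$, define $e_f(y)=f(y)$. The map $f\mapsto e_f$ is linear.

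Poisson summation, applied to the Schwartz function $t\mapsto f(y+t)g(t)$, gives
$$e_f(y)=\frac1{h_n}\sum_{l\ne0}S_f(y,l\tau_n),\qquad y\in I_n .$$
Here $\sqrt{y^2+l^2\tau_n^2}\ge\max(R,|l|)$ and $1/h_n\le R$. By (6), $|e_{\psi_m}|\le CR^2r^{-4}$ on $[-R,R)$.

Outside this interval, we use the inversion formula $\psi_m(y)=\frac1{2\pi}\int S_{\psi_m}(y,\omega)\,d\omega$. Integrating (6) over $z\ge R$ gives $\int_{|y|\ge R}|\psi_m|\le CRr^{-4}$. Since $R\le C\sqrt r$,
$$\sum_{m=0}^r\|e_{\psi_m}\|_1\le C(r+1)R^3r^{-4}\le C. \tag{8}$$

*Step 3: The kernel.* Define two nonnegative kernels,
$$B_1(x,\cdot)=\sum_n\sum_{j\ne0}g(jh_n)\,\mathbf 1\{x-jh_n\in I_n\}\,\delta_{x-jh_n},$$
$$B_2(x,dy)=\sum_n\mathbf 1\{y\in I_n\}\,\frac{1-g(x-y)}{h_n}\,dy .$$
On $I_n$, the density of $fB_1$ is the second term of (7). If $\int f=0$, the density of $fB_2$ is the third term, including its sign. Both measures vanish outside $[-R,R)$. Therefore, for $1\le j\le r$,
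$$f_j+f_j(B_1+B_2)=e_{f_j}=\sum_{m=0}^r\Big(\int\psi_mf_j\Big)e_{\psi_m}. \tag{9}$$

*Step 4: The cost.* At most $1+1/h_n\le1+R$ of the points $x-jh_n$ lie in $I_n$. Hence
$$B_1(x,\mathbb R)\le(1+R)\sum_n\sup_{y\in I_n}g(x-y)\le CR .$$
Comparing an upper Riemann sum with the area of a half-disc gives
$$B_2(x,\mathbb R)\le\frac1{2\pi}\sum_n\tau_n\le\frac1{2\pi}\Big(\frac{\pi R^2}2+4R\Big).$$
By (8), (9) and Lemma 3(b) with $D=1$,
$$s_r\le\frac{R^2}4+CR\le\frac r2+C\sqrt{r\log r}.$$
The statement about the critical honest fraction follows from Lemma 3(a) and the remark preceding that lemma. ∎

## Appendix C: Proof for Theorem 4

*Lower bound in (a).* By definition, $s_{k-1}\le\alpha/\beta$. Take $\alpha'\in(\alpha,1)$, so that $s_{k-1}<\alpha'/(1-\alpha')$. Lemma 3(a) gives a kernel $\mathbb P$ for which $W'=(1-\alpha')I+\alpha'\mathbb P$ cancels $f_1,\dots,f_{k-1}$.

Use this kernel at the true fraction $\alpha$. Then $W=\zeta I+(1-\zeta)W'$, where $\zeta=1-\alpha/\alpha'$. Thus $f_jW=\zeta f_j$ for $1\le j<k$. Since $\varphi W\ge\beta\varphi$,
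$$\|f_jW\|_{\varphi W}\le\zeta\sqrt{j!/\beta}.$$
For $\alpha'$ close enough to $\alpha$, Lemma 2 applies with $t=0$.

*Upper bound in (a).* Let $d_1,\dots,d_k$ be the basis of $\operatorname{span}(f_1,\dots,f_k)$ with $\int d_mf_j=\mathbf 1\{m=j\}$. These functions are bounded, say by $D$. For any attack, apply Lemma 3(b) with $B=(\alpha/\beta)\mathbb P$ and $e_j=f_jW/\beta$. This gives
$$s_k\le\frac\alpha\beta+\frac{2D}\beta\sum_{j=1}^k\|f_jW\|_1 .$$
Since $s_k>\alpha/\beta$, there is $c_0=c_0(\alpha)>0$ such that $\max_{1\le j\le k}\|f_jW\|_1\ge4c_0$ for every attack. Conjugating an attack by a translation gives another attack. Hence
$$\max_{1\le j\le k}\|f_j(\cdot-t)W\|_1\ge4c_0\quad\text{for all }t\text{ and all attacks}. \tag{10}$$

Now let $W$ be the average of the $W_i$, which again has the form $\beta I+\alpha\mathbb P$. Fix $t$ and choose $j$ attaining the maximum in (10). Let $A$ be the positive set in a Hahn decomposition of the zero-mass measure $f_j(\cdot-t)W$.

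The fraction of received messages in $A$ has variance at most $1/(4N)$ and mean $F(\theta)=(q_\theta W)(A)$. We have
$$F^{(j)}(t)\ge2c_0,\qquad|F^{(j+1)}|\le\|f_{j+1}\|_1\le\sqrt{(k+1)!}\,.$$
So $F^{(j)}\ge c_0$ on the interval of radius $c_0/\sqrt{(k+1)!}$ about $t$. By Rolle's theorem, this interval splits into at most $j$ pieces on which $F$ is monotone.

For $\theta<\theta'$ in one piece, consider the $j$th forward difference of $F$ at $\theta$ with step $h=(\theta'-\theta)/j$. It is at least $c_0h^j$ by the mean value theorem for differences. It is at most $2^j|F(\theta')-F(\theta)|$ by monotonicity. Thus (4) holds with $p=j$ and $c=c_0(2j)^{-j}$.

Cover $\Theta$ by a number of such intervals that depends only on $\alpha$. Report $\hat\theta_J$ for each monotone piece $J$ of each interval. The list size is bounded by some $\ell_0(\alpha)$. Since $j\le k$, (5) bounds the error by $C(\alpha)N^{-1/k}$.

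*Part (b).* Put $r=k'-1$. If $r=0$, Lemma 2 applies directly. Otherwise, fix a reversal $B$ of $f_1,\dots,f_r$ with cost $s<\alpha/\beta$. Also fix dual functions $d_1,\dots,d_r$ as above, bounded by $D$.

Let $Q$ be an $\epsilon$-fine quantizer, and let $\Lambda$ map a symbol to $\varphi$ conditioned on its cell. Then $f_jQ\Lambda$ is $\varphi$ times the conditional expectation of $\mathrm{He}_j$ given the cell. Conditional expectation is a contraction on $L^1(\varphi)$. For a continuous function of compact support, it converges uniformly to that function as $\epsilon\to0$. Hence
$$\|f_jQ\Lambda-f_j\|_1\to0\quad\text{as }\epsilon\to0,$$
uniformly over $\epsilon$-fine quantizers.

Set $\nu_j=f_jQ=q_0^{(j)}$ and $B'=\Lambda BQ$. The cost of $B'$ is at most $s$, and
$$e_j:=\nu_j+\nu_jB'=(f_jQ\Lambda-f_j)BQ$$
tends to zero in total variation.

The cell averages $\Lambda d_m$ are bounded by $D$. The matrix with entries $\int\Lambda d_m\,d\nu_j=\int d_m\,d(f_jQ\Lambda)$ tends to the identity. For small $\epsilon$, suitable linear combinations of the $\Lambda d_m$ are therefore exactly dual to the $\nu_j$ and bounded by $2D$.

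By Lemma 3(b), the $\nu_j$ have a reversal of cost at most $s+4D\sum_j\|e_j\|_1$. This is below $\alpha/\beta$ once $\epsilon\le\epsilon(\alpha)$. Lemma 3(a), applied at each sensor, and Lemma 2 complete the proof.

*Part (c).* Theorem 3 gives $s_{2L}\ge L>\alpha/\beta$, so $k'\le k\le2L$. With $r=\max(k',2)\le2L$, it also gives
$$L-1\le\frac\alpha\beta\le s_r\le\frac{k'+1}2+C\sqrt{2L\log(2L)}.$$
Rearranging proves the lower bound on $k'$. ∎
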